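# Domain Adaptation: Unequal Covariances and Hotelling's Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide whether a set of features will transfer to a new domain, one can estimate its weights in each training domain and apply Hotelling's test to the estimates. The critical values of this test are derived for domains that share a covariance matrix. We show that, far enough in the tail, this is the worst case. In every dimension $q$, once the critical value exceeds a constant depending only on $q$, the test is conservative for independent Gaussian vectors with *arbitrary* covariance matrices, and so for their mixtures. This is a multivariate form of the Bakirov–Székely theorem on Student's test. We also show that, at every level and every sample size above $q$, unequal covariances inflate the error probability by at most a factor depending on $q$. Consequently, $q+1$ domains give simultaneous, variance-dependent guarantees for all subsets of size $q$ among arbitrarily many features.

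## 1 Introduction

When a predictor must work in a domain it has never seen, the effective sample size is the number of training domains, however many examples each contains. Foster, Kakade and Salakhutdinov [6] drew a practical conclusion from this: estimate a feature's weight in every domain, and trust the feature only if these estimates have a large $t$-statistic.

Their first experiment has 8 domains and 2000 features. At 95% confidence, their guarantees require 91 domains to examine single features and 157 to examine pairs. Some gap is unavoidable under their assumption of symmetric noise. A useless feature whose weight is a random sign looks perfectly stable across eight domains with probability $1/128$.

Searching many features with few domains calls for the tail of Student's law or, for a set of features, Hotelling's law. These laws are derived for identically distributed Gaussian observations, whereas a feature may be noisy in one domain and nearly silent in another. Does Hotelling's tail survive when every domain has its own covariance matrix?

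For one feature, Bakirov and Székely [1, 12] proved that it does. Their theorem underlies the method of Ibragimov and Müller [8] for inference from a few heterogeneous clusters, which treats a scalar parameter. Hounyo and Kim [7] use a Hotelling version of this approach as a two-sample simulation benchmark. For vectors, the line of work begun by Efron [5] and Eaton and Efron [4] gives chi-square bounds under symmetry. In particular, Pinelis [11] bounds the tail of the self-normalized statistic by $2e^3/9$ times a chi-square tail. At a fixed sample size, this bound stays away from zero as $T^2\to\infty$. Limit theorems give logarithmic asymptotics for identically distributed data [3], or chi-square approximations in a moderate range under moment conditions [9]. We know of no earlier comparison with Hotelling's own tail under arbitrary covariances.

**Our Contributions:** The covariances below need not be proportional, commute, or have full rank.

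- We prove that equal covariances maximize the tail of Hotelling's statistic beyond a threshold depending only on the dimension. This is a finite-sample inequality with constant one.
- We prove the same inequality up to a factor $2^{q+4}$ for every threshold and every sample size. We also give an asymptotic formula for how much heterogeneity lowers the tail.
- We obtain guarantees for subset selection with no limit on the number of features.

## 2 Setting

We use the model of [6]. Inputs are $X\in\mathbb R^p$, the matrix $\mathbb E[XX^\top]$ is known, and the loss $\mathcal L(w)=\mathbb E(Y-w\cdot X)^2$ averages over examples and domains. Each training domain $d_1,\dots,d_n$ reveals its vector $\mathbb E[XY\mid d_k]$.

Call $Z_1,\dots,Z_n$ *conditionally Gaussian* if, given some random positive semidefinite matrices $\Sigma_1,\dots,\Sigma_n$, they are independent with $Z_k\sim N(0,\Sigma_k)$. We assume this of the deviations $\mathbb E[XY\mid d_k]-\mathbb E[XY]$. The assumption is stronger than symmetry, but requires no finite variances. For example, it covers linear images of independent Student, Laplace or symmetric stable variables, with a different linear map in each domain.

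For $Z_k\in\mathbb R^q$ and $n>q$, let $Z$ be the matrix with rows $Z_k$, and let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. Define
$$Q=Q(Z)=n-\min_{v\in\mathbb R^q}|\mathbf 1-Zv|^2. \tag{1}$$
This is the squared length of the projection of $\mathbf 1$ onto the column space of $Z$. Hotelling's statistic is $T^2=(n-1)Q/(n-Q)$. When the covariances are equal and nonsingular, the tail of $Q$ is
$$H_q(c)=\Pr\left[n\,\mathrm{Beta}\left(\tfrac q2,\tfrac{n-q}2\right)>c\right].$$
The usual level-$\alpha$ test rejects when $Q>c$, where $H_q(c)=\alpha$.

## 3 Subset Selection and Hotelling's Statistic

### 3.1 Testing a Single Feature

The scalar case is known, and our proofs use it.

**Theorem 1** (Bakirov and Székely [1]; see Theorem 3.1 and Corollary 1 in [12]). *For conditionally Gaussian scalars and $\min(3,n-1)\le c<n$, we have $\Pr[Q>c]\le H_1(c)$.*

Here the event $Q>c$ concerns the sign of one Gaussian quadratic form. For $q\ge2$, the statistic first searches over directions, and the pattern of variances across domains changes with the direction.

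### 3.2 Testing a Set of Features

From now on $q\ge2$. Our main result is that the conclusion survives this search.

**Theorem 2.** *For every $q$ there is a constant $c_q$ such that, for all $n>c\ge c_q$ and all conditionally Gaussian $Z_1,\dots,Z_n\in\mathbb R^q$,*
$$\Pr[Q>c]\le H_q(c).$$
*For fixed nonsingular covariances, equality holds only if $\Sigma_1=\dots=\Sigma_n$.*

As $n\to\infty$, $H_q(c_q)$ tends to a positive limit. So there are $n_q$ and $\alpha_q>0$ such that Hotelling's test has worst-case size exactly $\alpha$ whenever $n\ge n_q$ and $\alpha\le\alpha_q$. No relation between $n$ and $\alpha$ is required.

Some threshold is necessary: if $q$ covariances are nonsingular and the rest vanish, then $Q=q$ almost surely. We have not computed $c_q$, and the proof would give a large value. The next result is explicit and has no threshold.

**Theorem 3.** *For all $n>q$, all $0<c<n$, and all conditionally Gaussian $Z_1,\dots,Z_n\in\mathbb R^q$,*
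$$\Pr[Q>c]\le 2^{q+4}H_q(c).$$

The proofs are in the Appendix. For Theorem 3 we draw a random vector from the column space of $Z$ and examine its Student statistic. The law of this vector carries a determinant weight. We dominate the weighted law by Gaussian laws with at most $q$ variances tripled, and Theorem 1 applies to each of them.

Theorem 2 combines a global and a local statement. Fix nonsingular covariances. Since $Q$ is invariant under invertible linear maps, we may normalize them so that
$$\sum_k\Sigma_k=cI,\qquad \Delta_k=\Sigma_k-\frac cnI,\qquad \|\Delta\|^2=\sum_k\|\Delta_k\|_F^2. \tag{2}$$
The global statement says that any competitor to equal covariances has bounded total heterogeneity.

**Theorem 4.** *There is a constant $K_q$ such that, if $n>c\ge K_q$ and $\Pr[Q>c]\ge H_q(c)$, then $\|\Delta\|^2\le K_q$.*

The local statement evaluates the tail in that range.

**Theorem 5.** *For every $K_0$ there is $C=C(q,K_0)$ such that, if $n>c\ge C$ and $\|\Delta\|^2\le K_0$, then*
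$$\left|\frac{\Pr[Q>c]}{H_q(c)}-\mathbb E_\theta\prod_{k=1}^n\frac{\exp\{e_k/(2+2e_k)\}}{\sqrt{1+e_k}}\right|\le Cc^{-1/4}\|\Delta\|^2,$$
*where $\theta$ is uniform on the unit sphere and $e_k=\theta^\top\Delta_k\theta$.*

The main term falls below one by a multiple of $\|\Delta\|^2$. The error is also proportional to $\|\Delta\|^2$, which lets an asymptotic formula prove an exact inequality.

### 3.3 Practice: Choosing a Subset

For each set $S$ of $q$ linearly independent features, work in a basis of their span that is orthonormal under $\mathbb E[XX^\top]$. Let $\mu_S$ be the optimal weight vector. Let $\hat\mu_S$ and $\hat C_S$ be the sample mean and unbiased sample covariance of the $n$ per-domain vectors.

Given $\delta\in(0,1)$, choose $c$ with $H_q(c)=2^{-q-4}\delta/\binom pq$. The factor $2^{-q-4}$ may be dropped whenever the resulting $c$ is at least $c_q$. Put
$$\lambda=\frac{c(n-1)}{n(n-c)},\qquad \mathcal E_S=\left\{w:\ (a\cdot(w-\hat\mu_S))^2\le\lambda\,a^\top\hat C_Sa\ \text{ for all }a\right\}.$$
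Let $\hat w_S$ be the shortest vector in $\mathcal E_S$, and output the longest of these, $\hat w$. Using the shortest point of a convex set is the maximin idea of [10].

**Corollary 6.** *For any $n>q$ and any $p\ge q$, with probability at least $1-\delta$, every $S$ satisfies*
$$\mathcal L(\hat\mu_S)-\mathcal L(\mu_S)\le\lambda\|\hat C_S\|_{\mathrm{op}}.$$
*On the same event, with $a_S$ a unit vector in the direction of $\mu_S$,*
$$\mathcal L(0)-\mathcal L(\hat w)\ \ge\ |\hat w|^2\ \ge\ \max_S\Big(|\mu_S|-2\sqrt{\lambda\,a_S^\top\hat C_Sa_S}\Big)_+^2.$$

For fixed $q$ and $1\ll\log(p^q/\delta)\ll n$, we have $\lambda\sim2\log(p^q/\delta)/n$. The bound in [6] has the trace of $\hat C_S$ in place of its largest eigenvalue, which is $q$ times larger in the isotropic case. For fixed $n$ and $q$, $\lambda$ has order $(p^q/\delta)^{2/(n-q)}$ as $p\to\infty$. A sufficiently stable predictor can therefore be certified among any number of candidates. Under symmetry alone, the random-sign example shows that no finite $\lambda$ works once $p\gg2^n$.

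## 4 Discussion

Beyond a threshold depending only on the dimension, differences between the domains' covariances can only make Hotelling's test more cautious. Search over many subsets uses very small levels, so this is the relevant part of the tail.

Our results do not establish exact validity at the 5% level, or for eight domains. There we have only the factor in Theorem 3. We conjecture that Theorem 2 holds with $c_q=q+2$, which matches the scalar threshold 3. The selection rule also examines every subset, and we make no claim for its greedy versions.

## Appendix

By conditioning, it suffices to treat fixed covariances. We may also take them nonsingular. Indeed, (1) shows that $Q$ is lower semicontinuous, so we can add vanishing independent Gaussian noise and apply Fatou's lemma.

Write
$$x=c/n,\qquad W=Z^\top Z,\qquad J=\sqrt{\det W},\qquad \phi(z)=z-1-\log z.$$
For $y\in\mathbb R^n$, $Q(y)=(\mathbf 1\cdot y)^2/|y|^2$ is the scalar statistic. Positive constants $C,K,\kappa$ may change from line to line. They depend only on $q$, and on $\eta$ or $K_0$ where these appear.

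We will use
$$H_1(\min(3,n-1))\ge1/18. \tag{3}$$
For $n=3$ the left side is $1-\sqrt{2/3}$. For $n\ge4$, Theorem 1 with four equal variances and the rest zero gives $H_1(3)\ge\Pr[|t_3|>3]=0.057\ldots$

### A.1 Three Lemmas

**Lemma 7.** *Let $B\sim\mathrm{Beta}(\frac12,\frac{q-1}2)$. For each $c\in(0,n)$ there is $c'\in(0,c)$ with*
$$H_1(c')\le(q+1)\,H_q(c)\,\Pr[cB>c'].$$
*If $c\ge(18q)^2$, we can take $c'\ge e^{-q-1}c$.*

*Proof.* The function $t\mapsto\log H_q(e^t)$ is concave. For $n-q\ge2$, this holds because the logarithm of the Beta variable has a log-concave density. For $n-q=1$, the Beta density is increasing, and hence so is $-cH_q'(c)/H_q(c)$. Call this last quantity $h$. Concavity gives $H_q(t)\le H_q(c)(c/t)^h$ for all $t>0$.

Let $U=-\log B$ have distribution function $F$, and put $j=(q-1)/2$. Its density is proportional to $e^{-t/2}(1-e^{-t})^{j-1}$, whose ratio to $t^{j-1}$ decreases. So $F(t)/t^j$ decreases.

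Put $u_0=(j+1)/h$. Let $u$ maximize $e^{-hu}F(u)$ on $(0,u_0]$, with maximum $M$. For $t\ge u_0$ we have $F(t)\le F(u_0)e^{j(t-u_0)/u_0}$. Hence
$$\mathbb Ee^{-hU}=h\int_0^\infty e^{-ht}F(t)\,dt\le hM\Big(u_0+\frac1{h-j/u_0}\Big)=(q+1)M.$$
Take $c'=ce^{-u}$. The product rule for independent Beta variables gives
$$H_1(c')=\mathbb EH_q(c'/B)\le H_q(c)e^{hu}\,\mathbb Ee^{-hU}\le(q+1)H_q(c)F(u).$$
Finally, (3) and Markov's inequality give $1/18\le H_q(1)\le H_q(c)c^h\le qc^{h-1}$. If $c\ge(18q)^2$, then $h\ge1/2$, and so $u\le q+1$. ∎

**Lemma 8.** *Fix $v\ne0$ and put $s_k=v^\top\Sigma_kv$. For $I\subset\{1,\dots,n\}$, let $y^I$ have independent centered Gaussian coordinates with variances $s_k^I=3s_k$ for $k\in I$ and $s_k^I=s_k$ otherwise. Then for every Borel set $A$,*
$$\frac{\mathbb E[J\,1_{Zv\in A}]}{\mathbb EJ}\le(7/4)^q\max_{|I|\le q}\Pr[y^I\in A].$$

*Proof.* Write $Z_k=g_km_k+\xi_k$, where $g_k=Z_k\cdot v/\sqrt{s_k}$, $m_k$ is deterministic, and $\xi_k$ is a centered Gaussian independent of $g_k$. By Cauchy–Binet, $J^2=\sum_{|I|=q}\det(Z_I)^2$. Expand each determinant by rows. The cross terms vanish on averaging over the $\xi_k$, so
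$$\mathbb E[J^2\mid g]=\mathbb E[J^2]\sum_{|I|\le q}w_I\prod_{k\in I}g_k^2,\qquad w_I\ge0,\quad\sum_Iw_I=1.$$
The $N(0,1)$ density times $t^2$ is at most $\beta=3\sqrt3/e$ times the $N(0,3)$ density. Conditional Jensen and $\sqrt t\le(\beta^{q/2}+\beta^{-q/2}t)/2$ therefore give
$$\mathbb E[J\,1_{Zv\in A}]\le\beta^{q/2}(\mathbb EJ^2)^{1/2}\max_{|I|\le q}\Pr[y^I\in A].$$

It remains to bound $\mathbb EJ$ below. For $a\ge0$ and positive semidefinite $M$,
$$\mathbb E\sqrt{a+Z_k^\top MZ_k}\ge\sqrt{a+(2/\pi)\,\mathbb EZ_k^\top MZ_k}.$$
To see this, diagonalize the form as $\sum_i\lambda_i\gamma_i^2$ with $\gamma_i$ standard normal, and apply Jensen to the norm of $(\sqrt a,\sqrt{\lambda_1}|\gamma_1|,\dots,\sqrt{\lambda_q}|\gamma_q|)$.

Apply this inequality to the Cauchy–Binet sum, one row at a time. Each term involves exactly $q$ rows, so $\mathbb EJ\ge(2/\pi)^{q/2}(\mathbb EJ^2)^{1/2}$. Since $\sqrt{\beta\pi/2}<7/4$, the lemma follows. ∎

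For a positive vector $s$, write $\bar s=s/\sum_ks_k$.

**Lemma 9.** *Let $y_k\sim N(0,s_k)$ be independent with $s_k>0$, and let $2\le c<n$. If $\Pr[Q(y)>c]\ge\eta H_1(c)$, then $|\bar s-\mathbf 1/n|\le K/c$, where $K$ depends only on $\eta>0$.*

*Proof.* We use an integral formula of the kind that underlies [1]. Rescale $s$ so that the numbers $a_k=s_k/(1+s_k)$ sum to $c$. The matrix $\sqrt s\sqrt s^\top/c-\mathrm{diag}(s)$ has characteristic polynomial
$$(t-1)\prod_k(t+s_k)\cdot\frac1c\sum_k\frac{a_k}{t+s_k}.$$
Its eigenvalues are $1$ and $n-1$ negative numbers $-\lambda_i$. Thus $\Pr[Q(y)>c]=\Pr[g_0^2>\sum_i\lambda_ig_i^2]$ for independent standard normals $g_i$. Craig's formula [2],
$$\Pr[g_0^2>t]=\frac1\pi\int_0^\infty\frac{e^{-(1+w)t/2}}{(1+w)\sqrt w}\,dw,$$
now gives
$$\Pr[Q(y)>c]=\frac1\pi\int_0^\infty\frac{R(w)^{-1/2}}{(1+w)\sqrt w}\,dw,$$
where, by the characteristic polynomial at $t=1/(1+w)$,
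$$R(w)=\prod_i(1+(1+w)\lambda_i)=\frac{\sum_ka_k(1-a_k)\prod_{j\ne k}(1+a_jw)}{c\prod_k(1-a_k)}.$$
For equal variances, $a_k=x$. Restricting to $w\le1/c$ shows that $H_1(c)\ge\kappa c^{-1/2}(1-x)^{(n-1)/2}$.

In general put $z_k=(1-a_k)/(1-x)$. These sum to $n$, so $D:=\sum_k\phi(z_k)=-\sum_k\log z_k$. We have $\prod_{j\ne k}(1+a_jw)\ge(1+w)^{c-1}$. Jensen also gives
$$\log\sum_k\frac{a_k}cz_k\ge\sum_k\frac{a_k}c\log z_k\ge-1-\frac Dc.$$
Therefore $\Pr[Q(y)>c]\le Ce^{-D/2+D/(2c)}H_1(c)$, and the hypothesis forces $D\le K$.

It follows that $1/K\le z_k\le K$ and $\sum_k(1/z_k-1)^2\le K$. The vector $b=(1-x)s$ satisfies $b_k=a_k/z_k=x+(1/z_k-1)$. So $\sum_kb_k\ge c/K$, and
$$|\bar s-\mathbf 1/n|\le\frac{|b-x\mathbf 1|}{\sum_kb_k}\le\frac Kc.\qquad∎$$

### A.2 The Global Bounds

*Proof (of Theorem 3).* Given $Z$, draw $v\sim N(0,W^{-1})$ and set $y=Zv$. Then $y$ is a standard Gaussian vector in the column space of $Z$. Hence $Q(y)=Q(Z)B$, with $B$ as in Lemma 7 and independent of $Z$. For the $c'$ of that lemma,
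$$\frac{\Pr[Q(Z)>c]}{H_q(c)}\le(q+1)\frac{\Pr[Q(y)>c']}{H_1(c')}. \tag{4}$$
The density of $v$ given $Z$ is $(2\pi)^{-q/2}Je^{-|Zv|^2/2}$. So, given $v$, the rows have the product law $\bigotimes_kN(0,(\Sigma_k^{-1}+vv^\top)^{-1})$ reweighted by $J$. Lemma 8 gives
$$\Pr[Q(y)>c'\mid v]\le(7/4)^q\max_{|I|\le q}\Pr[Q(y^I)>c'], \tag{5}$$
where now $s_k=V_k/(1+V_k)$ and $V_k=v^\top\Sigma_kv$.

If $c'\ge\min(3,n-1)$, Theorem 1 bounds (4) by $(q+1)(7/4)^q$. Otherwise (3) bounds it by $18(q+1)$. Both are at most $2^{q+4}$. ∎

*Proof (of Theorem 4).* Keep this construction. For large $c$ we have $c'\ge e^{-q-1}c\ge3$. By Theorem 1,
$$r(v):=\max_{|I|\le q}\Pr[Q(y^I)>c']/H_1(c')\le1.$$
By (4), (5) and the hypothesis, $\mathbb Er(v)\ge\eta:=(4/7)^q/(q+1)$. So $r(v)\ge\eta/2$ with probability at least $\eta/2$.

The function $J$ is the norm of the vector of maximal minors, so it is even and convex in each row. Under the product law above, $\mathbb E[J\mid y_k]$ therefore increases with $|y_k|$. Reweighting by $J$ can only increase the mean of $y_k^2$, so $\mathbb E[y_k^2\mid v]\ge s_k$. Hence $\mathbb E\sum_ks_k\le\mathbb E|y|^2=q$. Also $\mathbb E\operatorname{tr}W=qc$. By Markov's inequality, with probability at least $\eta/4$,
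$$r(v)\ge\eta/2,\qquad\sum_ks_k\le8q/\eta,\qquad\operatorname{tr}W\le8qc/\eta.$$

On this event, Lemma 9 gives $|\overline{s^I}-\mathbf 1/n|\le K/c$ for some $|I|\le q$. In particular, all entries of $\overline{s^I}$ and of $s$ are at most $K/c\le1/2$. Write $V_k=f_ks_k^I$. Then $\sum_k|f_k-1|\le q+2\sum_ks_k\le K$, and so
$$\|\bar V-\overline{s^I}\|_1\le2\sum_k|f_k-1|\,(\overline{s^I})_k\le K/c.$$
Thus $|\bar V-\mathbf 1/n|\le K/c$. Now $\bar V_k-1/n=v^\top\Delta_kv/(c|v|^2)$ and $c|v|^2=\sum_kV_k\le K$. We conclude that
$$f(v):=\sum_k(v^\top\Delta_kv)^2\le K/c^2.$$

Consequently there is a fixed matrix $W_0\preceq KcI$ such that, for $v\sim N(0,W_0^{-1})$, the bound $f(v)\le K/c^2$ holds with probability at least $\eta/4$.

For any nonnegative polynomial $f$ of degree at most four in a centered Gaussian vector in $\mathbb R^q$, $\Pr[f\le t]\ge\eta/4$ implies $\mathbb Ef\le Kt$. Otherwise, after making the Gaussian standard, compactness would give a polynomial of mean one that vanishes on a set of positive measure. Hence
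$$\frac K{c^2}\ge\mathbb Ef\ge2\sum_k\|W_0^{-1/2}\Delta_kW_0^{-1/2}\|_F^2\ge\frac{\kappa\|\Delta\|^2}{c^2}.\qquad∎$$

### A.3 The Local Formula

*Proof (of Theorem 5).* Every $\Sigma_k$ has norm at most $\Lambda=2+\sqrt{K_0}$. Put $\omega=c^{-1/2}$. All estimates below are uniform in $x\in(0,1)$.

**Step 1: an exact integral.** For $\operatorname{Re}\tau>0$, two Gaussian integrals give
$$e^{-\tau(n-Q)/2}=(2\pi)^{-q}\tau^{q/2}\iint\det W\;e^{-|Zu|^2/2-\tau|\mathbf 1-Zv|^2/2}\,du\,dv.$$
Set $\tau=\zeta/(1-x)$. For given $(u,v,\zeta)$, define the following functions of a covariance $\Sigma$:
$$\Sigma^u=\Sigma-\frac{\Sigma uu^\top\Sigma}{1+u^\top\Sigma u},\qquad V=v^\top\Sigma^uv,\qquad\psi=\frac\zeta{1-x+\zeta V},$$
$$g=\tfrac12\big[\phi(\zeta)-\phi(\psi)-\log(1+u^\top\Sigma u)\big],\qquad M=\Sigma^u+(\psi^2-\psi)\Sigma^uvv^\top\Sigma^u.$$
Logarithms are principal, and a subscript $k$ means evaluation at $\Sigma_k$.

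Weight the law of $Z_k$ by $\exp\{\zeta/2-(u\cdot Z_k)^2/2-\tau(1-v\cdot Z_k)^2/2\}$. Completing the square shows that the result has mass $(1-x)^{1/2}e^{g_k}$ and normalized second moment matrix $M_k$. This extends from real to complex $\tau$ by analyticity.

Let $\mathsf D$ be the symmetric multilinear form with $\mathsf D(a_1a_1^\top,\dots,a_qa_q^\top)=\det(a_1,\dots,a_q)^2$. Put
$$\mathcal P=c^{-q}\sum_{|I|=q}\mathsf D(M_k:k\in I),\qquad A=\mathcal P\exp\sum_kg_k.$$
By inclusion–exclusion over repeated indices, $\mathcal P$ is a fixed polynomial, depending only on $q$, in the entries of
$$T_j=c^{-j}\sum_kM_k^{\otimes j},\qquad1\le j\le q.$$
The law of $Q$ has no atoms, so Cauchy–Binet and Laplace inversion give
$$\Pr[Q>c]=N\iiint\zeta^{q/2-1}A\;du\,dv\,ds,\qquad N=(2\pi)^{-q-1}c^q(1-x)^{(n-q)/2}, \tag{6}$$
where $\zeta=1+b+is$ and initially $b=-\omega$. We will instead use
$$b=\omega\ \text{ if }|v|<1,\qquad b=-\omega\ \text{ if }|v|\ge1.$$
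This change of contour is justified in Step 3. For comparison, bounding $t^{q/2-1}$ below by $x^{q/2-1}$ in the Beta integral gives
$$H_q(c)\ge\kappa c^{q/2-1}(1-x)^{(n-q)/2}\ge\kappa Nc^{-q/2-1}. \tag{7}$$

**Step 2: a majorant.** Write $v=|v|\theta$ and $m=\min(|v|,1)$. Let $d(v)=1-|v|^2$ for $|v|<1$, and $d(v)=\log|v|^2$ otherwise. Put
$$z_k=\frac1{1-x+V_k},\qquad\Phi=\sum_k\phi(z_k),\qquad G=\sum_k(1-z_k).$$
We claim that
$$\Big|\exp\sum_kg_k\Big|\le C(1+|u|^2)^{-\kappa c}(1+s^2m^2)^{-\kappa c}e^{-\kappa\sqrt c\,d(v)-\kappa\Phi}. \tag{8}$$

We use two facts. First, Cauchy–Schwarz gives
$$r\,\theta^\top\Sigma_k\theta\le V_k\le|v|^2\theta^\top\Sigma_k\theta,\qquad r=\frac{|v|^2}{1+\Lambda|u|^2}. \tag{9}$$
Second, for any unit vector $\theta$, the numbers $\theta^\top\Sigma_k\theta$ lie in $[0,\Lambda]$ and sum to $c$. So for concave $f$ with $f(0)=0$, and $t\ge0$,
$$\sum_kf(t\,\theta^\top\Sigma_k\theta)\ge(c/\Lambda)f(\Lambda t). \tag{10}$$

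*The point $s=0$.* Drop the index $k$, and let $\rho=Vz=x+(1-x)(1-z)\in[0,1)$. Then $\psi=(1+b)z/(1+b\rho)$, and
$$\begin{aligned}\phi(1+b)-\phi(\psi)&=-\phi(z)+b(1-\rho)(1-z)+\frac{b^2z\rho(1-\rho)}{1+b\rho}+\phi(1+b\rho)\\&\le-\phi(z)+b(1-z)+2\omega\rho|1-z|+C\omega^2\rho.\end{aligned}$$
Considering $z\le1$ and $z>1$ separately gives $\rho|1-z|\le x|1-z|+2\phi(z)$. Also $|1-z|\le C(\sqrt{\phi(z)}+\phi(z))$. For large $c$, therefore,
$$2\omega\rho|1-z|\le\phi(z)/2+C\omega^2x^2.$$
Since $n\omega^2x^2\le1$ and $\sum_k\rho_k\le c+|G|$, summing yields
$$\sum_k[\phi(1+b)-\phi(\psi_k)]\le C-\Phi/2+bG+\omega|G|/2. \tag{11}$$

If $|v|<1$, then $1-z_k\le1/z_k-1=V_k-x$. By (9), $G\le-c\,d(v)$. The last two terms of (11) thus total at most $-\sqrt c\,d(v)/2$.

If $|v|\ge1$, define the increasing concave function $\ell(V)=V$ for $V\le\Lambda$, and $\ell(V)=\Lambda+\Lambda\log(V/\Lambda)$ otherwise. It satisfies
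$$\ell(V)-x\le1-z+C\phi(z).$$
For $V\le\Lambda$, this follows from $V-x-(1-z)=(1-z)^2/z$ and $z\ge1/(1+\Lambda)$. For $V>\Lambda$, it follows from $z\le1/2$ and $V\le1/z$.

By (9) and (10), $\sum_k\ell(V_k)\ge c(1+\log r)$. Hence $G\ge c\log r-C\Phi$. The last two terms of (11) now total at most
$$-\tfrac12\sqrt c\,d(v)+\tfrac32\sqrt c\log(1+\Lambda|u|^2)+C\omega\Phi.$$

*General $s$.* Write $\zeta=\zeta_0(1+i\sigma)$ with $\zeta_0=1+b$. Let $\psi_0$ be the value of $\psi$ at $s=0$, and put $P=\psi_0V\in[0,1)$. Then $\psi=\psi_0(1+i\sigma)/(1+i\sigma P)$. Compared with $s=0$, the real part of $\phi(\zeta)-\phi(\psi)$ drops by
$$\psi_0\Big(\frac{1+\sigma^2P}{1+\sigma^2P^2}-1\Big)+\frac12\log(1+\sigma^2P^2)\ \ge\ \frac14\log(1+\sigma^2P).$$
For $P\ge1/2$, the second term alone gives this bound. For $P<1/2$, use $\psi_0=\zeta_0(1-P)/(1-x)\ge1/4$ and $t-1\ge\log t$.

By (9), $P_k\ge\kappa m^2\theta^\top\Sigma_k\theta/(1+\Lambda|u|^2)$. By (10), the total drop is therefore at least
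$$\kappa c\,[\log(1+s^2m^2)-\log(1+\Lambda|u|^2)]$$
for every sufficiently small $\kappa$.

Finally, (10) gives $\sum_k\log(1+u^\top\Sigma_ku)\ge(c/\Lambda)\log(1+\Lambda|u|^2)$. This absorbs the other terms involving $u$, and proves (8).

**Step 3: interpolation.** Let $\Sigma_k(t)=xI+t\Delta_k$ for $0\le t\le1$. These matrices satisfy the same hypotheses. Write $A_t$ for their integrand, and evaluate $\Phi$ at time $t$. Since $\sum_k\Delta_k=0$, every smooth $f$ satisfies
$$\Big|\frac d{dt}\sum_kf(\Sigma_k(t))\Big|=\Big|\sum_k[f'(\Sigma_k(t))-f'(xI)]\Delta_k\Big|\le\|\Delta\|^2\sup\|f''\|. \tag{12}$$
The supremum is over the convex hull of the $\Sigma_k(t)$.

The function $V(\Sigma)=\min_{a\in\mathbb R}\{(v-au)^\top\Sigma(v-au)+a^2\}$ is concave. On this hull, therefore, $V\ge\min_kV_k$ and
$$|\psi|\le2|\zeta|\max_kz_k\le C|\zeta|(1+\Phi).$$
So $|\psi||v|\le C\Gamma$, where $\Gamma=(1+|u|)(1+|v|)(1+|s|m)(1+\Phi)$.

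The first two derivatives of $\Sigma^u$ with respect to $\Sigma$ are at most $C(1+|u|)^C$. Those of $V$ carry a further factor $|v|^2$. Also $\partial_V\psi=-\psi^2$ and $\partial_V\phi(\psi)=\psi-\psi^2$. Thus every factor $\psi$ in $g''$, $M$, $M'$ and $M''$ comes with at least one factor $|v|$. All four are bounded by $C\Gamma^C$, and moreover $\|M\|\le C\Gamma^C\|\Sigma\|$.

Using $\sum_k\|\Sigma_k(t)\|\le qc$, and applying (12) to each $T_j$, we obtain
$$|\mathcal P|\le C\Gamma^C,\qquad|d\mathcal P/dt|\le C\Gamma^C\|\Delta\|^2/c. \tag{13}$$
For large $c$, (8) absorbs powers of $\Gamma$. Hence
$$|A_t|\le E,\qquad|dA_t/dt|\le\|\Delta\|^2E, \tag{14}$$
where
$$E=C(1+|u|^2)^{-\kappa c}(1+s^2m^2)^{-\kappa c}e^{-\kappa\sqrt c\,d(v)}.$$
We have $\iiint|\zeta|^{q/2-1}E^{1/2}\le C$. Indeed, the integral in $s$ contributes at most $Cm^{-q/2}$, which is integrable at the origin of $\mathbb R^q$.

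We can now justify the contour. For $|v|<1$, the decay in $u$ and $s$ from Step 2 holds uniformly over $|b|\le\omega$. The remaining factors are bounded in terms of $n$ and $c$, because $\phi(\psi_0)\ge0$ and $z_k\le1/(1-x)$. So (6) converges absolutely on the original line. Fubini's and Cauchy's theorems then let us move that line for each $0<|v|<1$.

**Step 4: comparison with equal covariances.** Let $g_*$ be the function $g$ at $(u,v,\zeta)=(0,\theta,1)$, and put
$$\Pi_t(\theta)=\exp\sum_kg_*(\Sigma_k(t))=\exp\Big\{-\frac12\sum_k\phi\Big(\frac1{1+te_k}\Big)\Big\}.$$
Then $\Pi_0=1$, $\Pi_t$ is nonincreasing in $t$, and $\Pi_1$ is the product in the theorem. Also $1-\Pi_1\le C\|\Delta\|^2$. This follows from Taylor's theorem if $\|\Delta\|\le1/2$, and is trivial otherwise.

Put $\gamma=1/(4q+12)$ and $\varepsilon=c^{-1/2+\gamma}$. Let $\Omega$ be the region where $|u|$, $\big||v|-1\big|$ and $|s|$ are all at most $\varepsilon$. Outside $\Omega$ we have $E\le Ce^{-\kappa c^\gamma}$. So (14) gives
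$$\int_{\Omega^c}|\zeta|^{q/2-1}|A_1-\Pi_1A_0|\le Ce^{-\kappa c^\gamma}\|\Delta\|^2.$$

Inside $\Omega$, move along the segment from $(0,\theta,1)$ to $(u,v,\zeta)$. By (9), which holds throughout the convex hull, $V$ changes by a bounded factor. So $|\psi|\le C(1+\Phi)$ along the whole segment. Now $g''$ is a polynomial in $\psi$ with coefficients smooth in $(u,v,\Sigma)$, and $\partial_\zeta\psi=(1-x)\psi^2/\zeta^2$. Therefore
$$\|g''-g_*''\|\le C\varepsilon(1+\Phi)^C.$$
By (8), (12), (13) and $\Pi_1/\Pi_t\le1$,
$$\Big|\frac d{dt}\frac{\Pi_1A_t}{\Pi_t}\Big|\le\big|e^{\sum_kg_k}\big|\,\Big|\frac{d\mathcal P}{dt}+\mathcal P\frac d{dt}\sum_k(g-g_*)(\Sigma_k(t))\Big|\le C\varepsilon\|\Delta\|^2.$$
So $|A_1-\Pi_1A_0|\le C\varepsilon\|\Delta\|^2$ on $\Omega$, a region of volume at most $C\varepsilon^{q+2}$.

The integrand $A_0$ is invariant under simultaneous rotation of $u$ and $v$, and the contour depends only on $|v|$. Hence (6) for equal covariances gives
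$$N\iiint\zeta^{q/2-1}\Pi_1A_0=H_q(c)\,\mathbb E_\theta\Pi_1.$$
Combining the two regions and dividing by (7), the error in the theorem is at most
$$Cc^{q/2+1}\big(\varepsilon^{q+3}+e^{-\kappa c^\gamma}\big)\|\Delta\|^2\le Cc^{-1/4}\|\Delta\|^2.\qquad∎$$

### A.4 The Main Theorem and Its Corollary

*Proof (of Theorem 2).* Normalize as in (2). Suppose that $c$ is large and $\Pr[Q>c]\ge H_q(c)$. By Theorem 4, $\|\Delta\|^2\le K_q$. In particular, $-1<e_k\le\sqrt{K_q}$ and $\sum_ke_k^2\le K_q$.

The function $t\mapsto\phi(1/(1+t))$ vanishes at zero and has derivative $t/(1+t)^2$. It is thus at least $\kappa t^2$ for $-1<t\le\sqrt{K_q}$. Since $\sum_ke_k^2$ is bounded, it follows that $\Pi_1(\theta)\le1-\kappa\sum_ke_k^2$. Moreover,
$$\mathbb E_\theta e_k^2=\frac{(\operatorname{tr}\Delta_k)^2+2\|\Delta_k\|_F^2}{q(q+2)}.$$
Theorem 5 now gives
$$1\le\frac{\Pr[Q>c]}{H_q(c)}\le1-(\kappa-Cc^{-1/4})\|\Delta\|^2.$$
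Once $c$ exceeds a constant depending only on $q$, this forces $\Delta=0$. The covariances are then equal, and $\Pr[Q>c]=H_q(c)$. ∎

*Proof (of Corollary 6).* For each $S$, the per-domain vectors minus $\mu_S$ are conditionally Gaussian. For these vectors, $Q\le c$ holds exactly when
$$\Big(a\cdot\sum_kZ_k\Big)^2\le c\,a^\top Wa\quad\text{for all }a.$$
Since $W=(n-1)\hat C_S+n(\hat\mu_S-\mu_S)(\hat\mu_S-\mu_S)^\top$, this says that $\mu_S\in\mathcal E_S$. By Theorem 2 or 3 and a union bound, it holds for all $S$ with probability at least $1-\delta$. The first claim follows from $\mathcal L(\hat\mu_S)-\mathcal L(\mu_S)=|\hat\mu_S-\mu_S|^2$.

On the same event, convexity of $\mathcal E_S$ gives $\hat w_S\cdot(\mu_S-\hat w_S)\ge0$. Hence
$$\mathcal L(0)-\mathcal L(\hat w_S)=2\hat w_S\cdot\mu_S-|\hat w_S|^2\ge|\hat w_S|^2.$$
Finally, both $\hat w_S$ and $\mu_S$ lie in $\mathcal E_S$, so
$$|\hat w|\ge|\hat w_S|\ge a_S\cdot\hat w_S\ge|\mu_S|-2\sqrt{\lambda\,a_S^\top\hat C_Sa_S}.\qquad∎$$
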